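# Exact parameter thresholds for nonnegative $l_1$ matrix/tensor sparse decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the nonnegative $l_1$ sparse decomposition of a matrix or tensor of order $m$, we determine exactly when zero is an optimal solution, without any uniqueness assumption. We also give sharp thresholds for stationary points and for any prescribed number of components. For real data with $n$ indices in each mode, the exact threshold is NP-hard to compute. A sorting rule approximates it within a factor $n^{(m-1)^2}$, and this exponent is optimal if the Small Set Expansion Hypothesis holds and NP $\not\subseteq$ BPP. For Gaussian noise, the same rule is exact with probability tending to one.

*Keywords:* Sparse decomposition; Regularization parameter; Exact threshold; Stationary point; Computational complexity

## 1. Introduction

Low-rank decompositions describe a data matrix or tensor by a few latent factors [8]. In applications such as co-clustering, each factor should single out a small group of samples or variables. The factors are therefore required to be nonnegative and are penalized by their $l_1$-norms [12]. This leaves the user with one regularization parameter for each mode of the data.

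For the Lasso, parameter selection starts from the smallest parameter at which the solution is zero. This value is known exactly [11], and its distribution under pure noise yields a selection rule [5]. The decomposition problem is nonconvex, and first-order conditions at zero do not determine the corresponding value.

Papalexakis, Sidiropoulos and Bro [12] showed that the penalties of the different modes are balanced at an optimal solution. Wang, Liu, Caccetta and Zhou [16], working under a uniqueness assumption, obtained a bound on the parameters beyond which all optimal factors vanish. This is the closest earlier result. Later, Cohen and Leplat [4] identified the penalty that scale invariance induces on the rank-one components. Related thresholds are known for other models: Kamber and Parhi [7] found the point at which $l_2$ regularized deep matrix factorization collapses to zero, and Chen, Ge, Wang and Ye [3] gave parameter bounds that enforce sparsity in $l_2$–$l_p$ regression.

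In this paper, we replace the sufficient condition of [16] by a necessary and sufficient one (Theorem 2.1). We then extend the analysis to stationary points and to any number of components, with best possible constants (Theorem 2.2). Finally, we study how well the threshold can be computed in the worst case (Theorems 3.1 and 3.2), and we evaluate it for Gaussian noise (Theorem 4.1). The text of [16] available to us ends before the formula for its bound, so we do not quote that formula. The comparison does not depend on it, since every valid sufficient condition implies the condition of Theorem 2.1.

We close the introduction with the notation. Vectors, matrices and tensors are written as $\mathbf x$, $\mathbf A$ and $\mathcal A$, and $\circ$ is the outer product. The norms $\|\cdot\|_p$ are entrywise, and $\|\cdot\|_F=\|\cdot\|_2$. The positive part $(\cdot)_+$ and powers of arrays are also taken entrywise. We write $\mathcal E$ for an all-ones array and $[n]=\{1,\dots,n\}$. A *fiber* of a tensor is a vector obtained by fixing all indices but one. For the order $m\ge2$, we put

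$$
q=\frac{2m-1}{m-1},\qquad c_m=\frac{2^{2m-1}(m-1)^{m-1}}{(2m-1)^{2m-1}},\qquad \kappa_m=\frac{m^m}{2^{m-1}}.
$$

For matrices, $q=3$, $c_2=8/27$ and $\kappa_2=2$.

## 2. Threshold analysis of latent factors

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_m}$, $K\ge1$ and $\lambda^{(1)},\dots,\lambda^{(m)}>0$. The model of [12,16] is

$$
\min_{\mathbf x^{(i,j)}\ge\mathbf 0}\ f(\mathbf X)=\Big\|\mathcal A-\sum_{j=1}^K\circ_{i=1}^m\mathbf x^{(i,j)}\Big\|_F^2+\sum_{i=1}^m\lambda^{(i)}\|\mathbf X^{(i)}\|_1, \tag{2.1}
$$

where $\mathbf X^{(i)}=(\mathbf x^{(i,1)},\dots,\mathbf x^{(i,K)})$ and $\mathbf X=(\mathbf X^{(1)},\dots,\mathbf X^{(m)})$. Optimal solutions exist because $f$ is continuous and coercive. We write

$$
\mathcal T_j=\circ_{i=1}^m\mathbf x^{(i,j)},\qquad \mathcal T=\sum_{j=1}^K\mathcal T_j,\qquad \Lambda=\prod_{i=1}^m\lambda^{(i)},
$$

and call the tensors $\mathcal T_j$ the *components* of $\mathbf X$.

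Zero solves the Lasso problem $\min\|\mathbf{Ax}-\mathbf b\|_2^2+\lambda\|\mathbf x\|_1$ if and only if $\lambda\ge2\|\mathbf A^\top\mathbf b\|_\infty$. Which quantity plays this role for (2.1)? How many components can appear below it? Let $\mathcal R$ be the compact set of nonnegative rank-one tensors of Frobenius norm one. We will show that the answer to the first question is

$$
\Lambda^*(\mathcal A)=c_m\max_{\mathcal U\in\mathcal R}\frac{\langle\mathcal A,\mathcal U\rangle_+^{2m-1}}{\|\mathcal U\|_1}. \tag{2.2}
$$

We treat a single component first and then pass to general $K$. The first lemma is the known balancing argument [4,12,16].

**Lemma 2.1.** *If $\mathcal S=\circ_{i=1}^m\mathbf x^{(i)}$ with all $\mathbf x^{(i)}\ge\mathbf 0$, then*

$$
\sum_{i=1}^m\lambda^{(i)}\|\mathbf x^{(i)}\|_1\ge m(\Lambda\|\mathcal S\|_1)^{1/m}.
$$

*Equality holds for some nonnegative factorization of $\mathcal S$, which we call balanced.*

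**Proof.** Since $\|\mathcal S\|_1=\prod_i\|\mathbf x^{(i)}\|_1$, this is the arithmetic–geometric mean inequality. If $\mathcal S\neq0$, rescale the factors so that the $m$ summands are equal. If $\mathcal S=0$, take all factors zero. □

We also need the elementary identity

$$
\max_{t\ge0}\ t^{m-1}(2a-t)_+^m=m^mc_m\,a_+^{2m-1}, \tag{2.3}
$$

where for $a>0$ the maximum is attained at $t=2(m-1)a/(2m-1)$. This calculation underlies scalar $l_p$ thresholding [7,10]. For a nonnegative tensor $\mathcal S$ of rank at most one, define

$$
\Delta(\mathcal S)=2\langle\mathcal A,\mathcal S\rangle-\|\mathcal S\|_F^2-m(\Lambda\|\mathcal S\|_1)^{1/m}.
$$

**Lemma 2.2.** *Let $\mathcal S$ range over the nonzero nonnegative rank-one tensors. If $\Lambda>\Lambda^*(\mathcal A)$, then $\Delta(\mathcal S)<0$ for all $\mathcal S$. If $\Lambda=\Lambda^*(\mathcal A)$, then $\Delta(\mathcal S)\le0$ for all $\mathcal S$, with equality for some $\mathcal S$. If $\Lambda<\Lambda^*(\mathcal A)$, then $\Delta(\mathcal S)>0$ for some $\mathcal S$.*

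**Proof.** Write $\mathcal S=t\mathcal U$ with $t>0$ and $\mathcal U\in\mathcal R$, and put $a=\langle\mathcal A,\mathcal U\rangle$. Then $\Delta(\mathcal S)=t(2a-t)-m(\Lambda t\|\mathcal U\|_1)^{1/m}$. This number has the same sign as

$$
\frac{t^{m-1}(2a-t)_+^m}{m^m\|\mathcal U\|_1}-\Lambda .
$$

By (2.3), the maximum of the last expression over $t$ and $\mathcal U$ is attained and equals $\Lambda^*(\mathcal A)-\Lambda$. □

**Theorem 2.1.** *For every $\mathcal A$ and every $K\ge1$, the following statements hold for problem (2.1).*

1. *If $\Lambda>\Lambda^*(\mathcal A)$, then zero is the unique optimal solution.*
2. *If $\Lambda=\Lambda^*(\mathcal A)$, then zero is optimal, and there is also a nonzero optimal solution.*
3. *If $\Lambda<\Lambda^*(\mathcal A)$, then zero is not optimal.*

*Moreover, with $\sigma_+(\mathcal B)=\max_{\mathcal U\in\mathcal R}\langle\mathcal B,\mathcal U\rangle_+$,*

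$$
\Lambda^*(\mathcal A)=\frac{2}{(m-1)^{m-1}}\max_{\tau\ge0}\ \tau\,\sigma_+(\mathcal A-\tau\mathcal E)^{2m-2}. \tag{2.4}
$$

**Proof.** The components are nonnegative, so $\|\mathcal T\|_F^2\ge\sum_j\|\mathcal T_j\|_F^2$. Together with Lemma 2.1, this gives

$$
f(\mathbf 0)-f(\mathbf X)\le\sum_{j=1}^K\Delta(\mathcal T_j). \tag{2.5}
$$

Equality holds when the components have disjoint supports and balanced factors. In particular, every value $\Delta(\mathcal S)$ equals $f(\mathbf 0)-f(\mathbf X)$ for a feasible $\mathbf X$ with one nonzero component. Statements 2 and 3 now follow from Lemma 2.2.

In case 1, inequality (2.5) forces all components of an optimal $\mathbf X$ to vanish. Then $f(\mathbf X)-f(\mathbf 0)$ equals the penalty term, so $\mathbf X=\mathbf 0$.

Finally, for $a\in\mathbb R$ and $s>0$,

$$
\frac{2}{(m-1)^{m-1}}\max_{\tau\ge0}\tau(a-\tau s)_+^{2m-2}=\frac{c_ma_+^{2m-1}}{s}, \tag{2.6}
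$$

with the maximum at $\tau=a_+/((2m-1)s)$. Take $a=\langle\mathcal A,\mathcal U\rangle$ and $s=\|\mathcal U\|_1=\langle\mathcal E,\mathcal U\rangle$. Maximizing over $\mathcal U\in\mathcal R$ gives (2.4). □

Thus the threshold does not depend on $K$. Also, $\Lambda^*(\mathcal A)>0$ whenever $\mathcal A$ has a positive entry. For all such data, statement 2 shows that the solution cannot be unique for every choice of parameters, as is supposed in [16, Assumption 2.1]. It is therefore essential to dispense with that assumption.

To obtain explicit bounds, define for an array $\mathcal B$ of any shape

$$
\psi(\mathcal B)=\frac{2}{(m-1)^{m-1}}\max_{\tau\ge0}\ \tau\,\|(\mathcal B-\tau\mathcal E)_+\|_F^{2m-2},
$$

where $m$ is still the order of $\mathcal A$. This number can be computed by sorting. Between consecutive entries of $\mathcal B$, the squared norm is a quadratic $Q(\tau)$, and an interior maximizer with positive value solves the quadratic equation $Q+(m-1)\tau Q'=0$. We put

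$$
\Lambda_{\rm fib}(\mathcal A)=\max\{\psi(\mathbf a):\mathbf a\text{ is a fiber of }\mathcal A\}.
$$

**Corollary 2.1.** *For every $\mathcal A$,*

$$
\Lambda_{\rm fib}(\mathcal A)\le\Lambda^*(\mathcal A)\le\psi(\mathcal A)\le c_m\|\mathcal A_+\|_q^{2m-1}\le c_m\|\mathcal A\|_F^{2m-1}.
$$

*All five quantities coincide if $\mathcal A$ has one positive entry and is zero elsewhere.*

**Proof.** The norm $\|(\mathcal B-\tau\mathcal E)_+\|_F$ is the maximum of $\langle\mathcal B-\tau\mathcal E,\mathcal U\rangle_+$ over all nonnegative $\mathcal U$ with $\|\mathcal U\|_F=1$. Hence (2.6) gives

$$
\psi(\mathcal B)=c_m\max_{\mathcal U\ge0,\ \|\mathcal U\|_F=1}\frac{\langle\mathcal B,\mathcal U\rangle_+^{2m-1}}{\|\mathcal U\|_1}. \tag{2.7}
$$

A nonzero tensor supported on one fiber has rank one, so the first two inequalities follow.

The exponent conjugate to $q$ is $p=(2m-1)/m$, and interpolation gives $\|\mathcal U\|_p^{2m-1}\le\|\mathcal U\|_1\|\mathcal U\|_F^{2m-2}$. The third inequality therefore follows from Hölder's inequality. The fourth holds because $q>2$. If the only nonzero entry is $a>0$, both ends of the chain equal $c_ma^{2m-1}$. □

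Numerical methods usually return only a *stationary point* of (2.1), that is, a point satisfying the KKT conditions. Moreover, one usually wants a few components rather than none. The next theorem covers both situations.

**Theorem 2.2.** *Let $\mathbf X$ have exactly $r\ge1$ nonzero components.*

1. *If $\mathbf X$ is optimal, then $r^{m-1}\Lambda\le c_m\|\mathcal A_+\|_q^{2m-1}$.*
2. *If $\mathbf X$ is stationary, then $r^{m-1}\Lambda\le\kappa_mc_m\|\mathcal A_+\|_q^{2m-1}$ and $\Lambda\le\kappa_m\Lambda^*(\mathcal A)$.*

*For every $m$ and $r$, each of these three inequalities can hold with equality. Furthermore, zero is the only stationary point when $\Lambda>\kappa_m\Lambda^*(\mathcal A)$.*

**Proof.** Put $s_j=\|\mathcal T_j\|_1$. If $\mathbf X$ is optimal, setting the factors of its $j$th component to zero does not decrease $f$. By Lemma 2.1 and $\|\mathcal T_j\|_F^2\le\langle\mathcal T,\mathcal T_j\rangle$,

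$$
m(\Lambda s_j)^{1/m}\le2\langle\mathcal A-\mathcal T,\mathcal T_j\rangle+\|\mathcal T_j\|_F^2\le\langle2\mathcal A-\mathcal T,\mathcal T_j\rangle. \tag{2.8}
$$

If $\mathbf X$ is stationary, complementarity for the block $\mathbf x^{(i,j)}$ gives

$$
\lambda^{(i)}\|\mathbf x^{(i,j)}\|_1=2\langle\mathcal A-\mathcal T,\mathcal T_j\rangle,\qquad i=1,\dots,m.
$$

Hence a zero component has zero factors. Multiplying these $m$ equations yields

$$
(\Lambda s_j)^{1/m}=2\langle\mathcal A-\mathcal T,\mathcal T_j\rangle. \tag{2.9}
$$

In case 1, set $\mathcal B=(2\mathcal A-\mathcal T)_+/m$ and $c=c_m$. In case 2, set $\mathcal B=2(\mathcal A-\mathcal T)_+$ and $c=\kappa_mc_m$. By (2.8) or (2.9), and Hölder's inequality with weights $\mathcal T_j$,

$$
(\Lambda s_j)^{1/m}\le\langle\mathcal B,\mathcal T_j\rangle\le s_j^{1/m}\langle\mathcal B^{m/(m-1)},\mathcal T_j\rangle^{(m-1)/m}.
$$

For a nonzero component, $s_j$ cancels, leaving $\Lambda^{1/(m-1)}\le\langle\mathcal B^{m/(m-1)},\mathcal T_j\rangle$. Now sum over $j$ and apply (2.3) at each multi-index $\alpha$, with $a=\mathcal A_\alpha$ in case 1 and $a=\mathcal A_\alpha/2$ in case 2. We obtain

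$$
r\Lambda^{1/(m-1)}\le\sum_\alpha\big(\mathcal T_\alpha^{m-1}\mathcal B_\alpha^m\big)^{1/(m-1)}\le c^{1/(m-1)}\|\mathcal A_+\|_q^q.
$$

This proves the two bounds involving $r$.

Next, write a nonzero component of a stationary point as $t\mathcal U$ with $\mathcal U\in\mathcal R$, and put $a=\langle\mathcal A,\mathcal U\rangle$. The right side of (2.9) is at most $2t(a-t)$. Therefore

$$
\Lambda\|\mathcal U\|_1\le2^mt^{m-1}(a-t)_+^m\le\kappa_mc_ma_+^{2m-1},
$$

so $\Lambda\le\kappa_m\Lambda^*(\mathcal A)$. Since zero components have zero factors, the last assertion also follows.

For sharpness, let $K\ge r$ and $\mathcal A=\sum_{j=1}^r\mathbf e_j\circ\cdots\circ\mathbf e_j$, where the $\mathbf e_j$ are coordinate vectors. Then $\|\mathcal A\|_q^{2m-1}=r^{m-1}$. On $\mathcal R$, the Cauchy–Schwarz inequality gives $\langle\mathcal A,\mathcal U\rangle\le1\le\|\mathcal U\|_1$, with equality at $\mathbf e_1\circ\cdots\circ\mathbf e_1$. So $\Lambda^*(\mathcal A)=c_m$. Take the $r$ components $t\,\mathbf e_j\circ\cdots\circ\mathbf e_j$ with balanced factors.

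If $\Lambda=c_m$ and $t=2(m-1)/(2m-1)$, every $\Delta(\mathcal T_j)$ is zero and (2.5) is an equality. This point is optimal by Theorem 2.1.

If $\Lambda=\kappa_mc_m$ and $t=(m-1)/(2m-1)$, then (2.9) holds, so the partial derivatives at the positive coordinates vanish. Since $\mathcal A-\mathcal T$ is diagonal, every other partial derivative in mode $i$ equals $\lambda^{(i)}>0$. This point is stationary. □

For example, in the matrix case the choice

$$
\lambda^{(1)}\lambda^{(2)}>\frac{8}{27(r+1)}\sum_{k,l}(\mathbf A_{kl})_+^3
$$

guarantees at most $r$ nonzero components in every optimal solution, for any $K$ and any $r\ge0$. Replacing $8$ by $16$ gives the same guarantee for every stationary point. Neither constant can be lowered.

## 3. Complexity analysis of the threshold

The Lasso threshold is obtained from one matrix–vector product. In this section we show that the situation for (2.1) is different. The order $m$ is fixed, and the data may have entries of both signs. We begin with the accuracy of the fiber rule.

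**Theorem 3.1.** *For every $\mathcal A$,*

$$
\Lambda_{\rm fib}(\mathcal A)\le\Lambda^*(\mathcal A)\le(n_2\cdots n_m)^{m-1}\Lambda_{\rm fib}(\mathcal A).
$$

*In particular, if all $n_i=n$, sorting the fibers determines $\Lambda^*(\mathcal A)$ within a factor $n^{(m-1)^2}$.*

**Proof.** The lower bound is in Corollary 2.1. Write $\mathcal U\in\mathcal R$ as $\mathbf x\circ\mathcal Y$ with nonnegative factors of Frobenius norm one. Let $\mathbf a_\beta$ be the fibers of $\mathcal A$ in the first mode. Then

$$
\langle\mathcal A,\mathcal U\rangle=\sum_\beta\mathcal Y_\beta\langle\mathbf a_\beta,\mathbf x\rangle\le\|\mathcal Y\|_1\max_\beta\langle\mathbf a_\beta,\mathbf x\rangle_+ .
$$

By (2.7),

$$
c_m\frac{\langle\mathcal A,\mathcal U\rangle_+^{2m-1}}{\|\mathbf x\|_1\|\mathcal Y\|_1}\le\|\mathcal Y\|_1^{2m-2}\Lambda_{\rm fib}(\mathcal A).
$$

It remains to use $\|\mathcal Y\|_1^2\le n_2\cdots n_m$. □

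For the lower bounds, we exclude positions by giving them large negative entries. Gillis and Glineur [6] used this device for unregularized rank-one matrix approximation. For $\Omega\subseteq[n]^m$, let $b(\Omega)$ be the largest cardinality of a product set $S_1\times\cdots\times S_m\subseteq\Omega$. Let $\mathcal A_\Omega$ have entries $1$ on $\Omega$ and $-M$ elsewhere, where $M=(14n^{2m+1})^m$.

**Lemma 3.1.** *With $b=b(\Omega)$,*

$$
c_mb^{m-1}\le\Lambda^*(\mathcal A_\Omega)\le c_m(b+\tfrac12)^{m-1}.
$$

**Proof.** If $\Omega$ is empty, then $b=0$ and $\Lambda^*(\mathcal A_\Omega)=0$. So assume $b\ge1$. The normalized indicator of a largest product set gives the lower bound in (2.2).

For the upper bound, let $\mathcal U=\circ_i\mathbf x^{(i)}$ have nonnegative unit factors and satisfy $\langle\mathcal A_\Omega,\mathcal U\rangle>0$. Put $\delta=1/(14n^{2m})$. For $\alpha\notin\Omega$ we have $M\mathcal U_\alpha\le\|\mathcal U\|_1\le n^{m/2}$, and hence $\mathcal U_\alpha\le\delta^m$.

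It follows that the product $S$ of the sets $S_i=\{k:\mathbf x^{(i)}_k>\delta\}$ lies in $\Omega$. The sum of the entries of $\mathcal U$ on $S$ is at most $\min\{\sqrt b,\|\mathcal U\|_1\}$, and every entry outside $S$ is at most $\delta$. Thus

$$
\langle\mathcal A_\Omega,\mathcal U\rangle\le\big(b^{m-1}\|\mathcal U\|_1\big)^{1/(2m-1)}+\delta n^m .
$$

Since $b^{m-1}\|\mathcal U\|_1\ge1$, $q\le3$ and $b\le n^m$, we obtain

$$
\big(\Lambda^*(\mathcal A_\Omega)/c_m\big)^{1/(m-1)}\le b(1+\delta n^m)^3\le b(1+7\delta n^m)\le b+\tfrac12 .\qquad\square
$$

We use two published results on bicliques, that is, complete bipartite subgraphs.

* **Peeters [13].** It is NP-complete to decide whether a given bipartite graph has a biclique with at least a given number of edges.
* **Manurangsi [9, Lemma 9].** Assume the Small Set Expansion Hypothesis (SSEH) of [14]. For every $\delta>0$, it is NP-hard to distinguish the following two cases for a bipartite graph with $N$ vertices on each side. In the *yes* case, there is a biclique with $(1/2-\delta)N$ vertices on each side. In the *no* case, there is no biclique with $\delta N$ vertices on each side.

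**Theorem 3.2.** *Fix $m\ge2$ and $K\ge1$.*

1. *It is strongly NP-hard to decide whether zero fails to be optimal for (2.1).*
2. *Assume SSEH and NP $\not\subseteq$ BPP, and let $\varepsilon>0$. No polynomial-time algorithm returns, for all $n$ and all integer tensors $\mathcal A$ with $n_1=\cdots=n_m=n$, a number $\widehat\Lambda$ satisfying*

$$
\Lambda^*(\mathcal A)\le\widehat\Lambda\le n^{(m-1)^2-\varepsilon}\Lambda^*(\mathcal A).
$$

**Proof.** For statement 1, take a bipartite graph with edge set $F\subseteq[n]^2$ and an integer $1\le k\le n^2$. Put $\Omega=F\times\{1\}^{m-2}$ and $\lambda^{(1)}=c_m(k-\frac12)^{m-1}$, and let the other parameters be one. By Theorem 2.1 and Lemma 3.1, zero is not optimal for $\mathcal A_\Omega$ if and only if the graph has a biclique with at least $k$ edges. All numerators and denominators in this instance are polynomially bounded.

For statement 2, we use a form of the randomized graph product [1], which also amplifies the gap in [9]. Fix an integer $d\ge5$ with $d>5m^2/\varepsilon$. Take an instance of Manurangsi's problem with $\delta=2^{-d}$, and put

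$$
k=\lceil\log_2N\rceil,\qquad n=2^{dk}\le(2N)^d.
$$

For each $l\in[n]$, independently choose a uniform $k$-tuple $u_l$ of left vertices and a uniform $k$-tuple $v_l$ of right vertices. Write $l\to l'$ if every vertex in $u_l$ is adjacent to every vertex in $v_{l'}$. Define

$$
\Omega=\{(l_1,\dots,l_m): l_i\to l_j\text{ for all }i<j\}.
$$

In the yes case, there is a biclique $P\times Q$ with $|P|,|Q|\ge N/4$. Each $l$ satisfies $(u_l,v_l)\in P^k\times Q^k$ with probability at least $16^{-k}=n^{-4/d}$. Every $m$-tuple of such indices belongs to $\Omega$. By Chebyshev's inequality, with probability tending to one,

$$
b(\Omega)\ge2^{-m}n^{m-4m/d}.
$$

In the no case, fix a set $P$ of fewer than $\delta N$ left vertices. Each $u_l$ lies in $P^k$ with probability at most $\delta^k=1/n$. The probability that this happens for at least $N$ indices is at most $\binom nNn^{-N}\le1/N!$. The same holds for sets of right vertices. Thus, with probability at least $1-2^{N+1}/N!$, each such set on either side contains the tuples of fewer than $N$ indices.

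Suppose this event occurs. Let $S_1\times\cdots\times S_m\subseteq\Omega$ be nonempty, and let $i<j$. The vertices occurring in $u_l$ for $l\in S_i$ and those occurring in $v_l$ for $l\in S_j$ form a biclique. One of its sides has fewer than $\delta N$ vertices, so $\min\{|S_i|,|S_j|\}<N\le n^{1/d}$. Hence at most one of the sets $S_i$ has more than $n^{1/d}$ elements, and

$$
b(\Omega)\le n^{1+(m-1)/d}.
$$

By Lemma 3.1, the lower bound on $\Lambda^*(\mathcal A_\Omega)$ in the yes case exceeds the upper bound in the no case by a factor of at least

$$
\big(2^{-m-1}n^{m-1-5m/d}\big)^{m-1}.
$$

For large $N$, this exceeds $n^{(m-1)^2-\varepsilon}$. An algorithm as in statement 2 would therefore distinguish the two cases in randomized polynomial time. □

## 4. Threshold analysis for Gaussian noise

A natural selection rule takes the parameters just large enough that pure noise is decomposed as zero [5]. This requires the distribution of $\Lambda^*$ under noise. Despite Theorem 3.2, the fiber rule turns out to be exact in this case.

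**Theorem 4.1.** *Fix $m\ge2$. Let $\mathcal G\in\mathbb R^{n_1\times\cdots\times n_m}$ have independent standard normal entries, and let $n=\max_i n_i\to\infty$. With probability tending to one, every maximizer in (2.2) is supported on one fiber, and*

$$
\Lambda^*(\mathcal G)=\Lambda_{\rm fib}(\mathcal G).
$$

*Moreover, with $h(\tau)=\mathbb E(g-\tau)_+^2$ for a standard normal variable $g$,*

$$
\frac{\Lambda^*(\mathcal G)}{n^{m-1}}\longrightarrow\gamma_m:=\frac{2}{(m-1)^{m-1}}\max_{\tau\ge0}\tau h(\tau)^{m-1}\quad\text{in probability.}
$$

We first recall three standard facts. For a compact subset $X$ of a Euclidean unit ball, let $w(X)=\mathbb E\max_{\mathbf x\in X}\langle\mathbf g,\mathbf x\rangle$, where $\mathbf g$ is a standard normal vector. Gaussian concentration [2, Theorem 5.6] gives

$$
\mathbb P\Big(\big|\max_{\mathbf x\in X}\langle\mathbf g,\mathbf x\rangle-w(X)\big|>t\Big)\le2e^{-t^2/2}. \tag{4.1}
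$$

If $X\subseteq\mathbb R^N$ lies in the $l_1$-ball of radius $L$, then

$$
w(X)\le L\,\mathbb E\|\mathbf g\|_\infty\le L\sqrt{2\log(2N)}. \tag{4.2}
$$

If $Y$ is a compact subset of a unit sphere, the Chevet–Gordon bound is

$$
w(\{\mathbf x\circ\mathbf y:\mathbf x\in X,\ \mathbf y\in Y\})\le w(X)+w(Y). \tag{4.3}
$$

It follows from the Sudakov–Fernique inequality [15, Theorem 7.2.11], because

$$
\|\mathbf x\circ\mathbf y-\mathbf x'\circ\mathbf y'\|_F^2=\|\mathbf x-\mathbf x'\|_2^2+\langle\mathbf x,\mathbf x'\rangle\|\mathbf y-\mathbf y'\|_2^2
$$

and $\langle\mathbf x,\mathbf x'\rangle\le1$.

**Proof of Theorem 4.1.** Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $m$. Put

$$
\theta=\frac1{2m-1},\qquad \rho=\max_{\mathcal U\in\mathcal R}\frac{\langle\mathcal G,\mathcal U\rangle}{\|\mathcal U\|_1^\theta},\qquad \mu=\Big(\frac{\gamma_mn^{m-1}}{c_m}\Big)^\theta .
$$

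Then $\Lambda^*(\mathcal G)=c_m\rho_+^{2m-1}$, and $\mu$ is a positive constant multiple of $n^{(1-\theta)/2}$. We also use the following subsets of the unit ball:

$$
D_k=\{\mathbf x/\|\mathbf x\|_1^\theta:\mathbf x\in\mathbb R_+^k,\ \|\mathbf x\|_2=1\}.
$$

*Step 1: one fiber.* For a standard normal $\mathbf g\in\mathbb R^n$, put $h_n(\tau)=n^{-1}\sum_k(\mathbf g_k-\tau)_+^2$. By the law of large numbers, monotonicity in $\tau$ and continuity of $h$, we have $h_n\to h$ uniformly on compact intervals, in probability. Also,

$$
\tau h_n(\tau)^{m-1}\le\tau^{3-2m}\Big(\frac1n\sum_k\mathbf g_k^4\Big)^{m-1},
$$

so large values of $\tau$ contribute uniformly little. Hence $\psi(\mathbf g)/n^{m-1}\to\gamma_m$ in probability.

By (2.7), this says that $\max_{\mathbf d\in D_n}\langle\mathbf g,\mathbf d\rangle/\mu\to1$ in probability. By (4.1), $w(D_n)=(1+o(1))\mu$. Since $\mathcal G$ has a fiber of length $n$, we also have $\mathbb P(\rho\ge(1-\eta)\mu)\to1$ for every fixed $\eta>0$.

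*Step 2: all factors but one have small $l_1$-norm.* Consider the tensors in $\mathcal R$ whose unit factors all have $l_1$-norm at most $L\ge1$. By (4.2) and repeated use of (4.3), this set has $w\le mL\sqrt{2\log(2n)}$. Apply (4.1) with $t=\sqrt{2\log(2n)}$ to each of the $O(\log n)$ values $L=1,2,4,\dots$ not exceeding $2\sqrt n$. With probability tending to one,

$$
\langle\mathcal G,\circ_i\mathbf x^{(i)}\rangle\le C\sqrt{\log n}\,\max_i\|\mathbf x^{(i)}\|_1
$$

for all nonnegative unit vectors $\mathbf x^{(i)}$.

Take any maximizer $\mathcal U$. Let $\mathbf x$ be its unit factor of largest $l_1$-norm, and let $\mathbf y$ be the vectorized outer product of its other unit factors. Since $\|\mathbf x\|_1\le\sqrt n$, with probability tending to one,

$$
\frac\mu2\le\rho\le\frac{C\sqrt{\log n}\ n^{(1-\theta)/2}}{\|\mathbf y\|_1^\theta}.
$$

Thus $\|\mathbf y\|_1=O((\log n)^{m-1/2})$, and so $\|\mathbf y\|_1\le(\log n)^m$ for large $n$.

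*Step 3: the limit.* Let $\mathbf G_i$ be the matrix whose columns are the fibers of $\mathcal G$ in mode $i$. It has at most $n^{m-1}$ columns. Let $Y_i$ be the set of nonnegative unit vectors, indexed by these columns, with $l_1$-norm at most $(\log n)^m$. Put

$$
\bar\rho=\max_i\ \max_{\mathbf d\in D_{n_i},\ \mathbf y'\in Y_i}\mathbf d^\top\mathbf G_i\mathbf y'.
$$

We have $w(D_{n_i})\le w(D_n)=(1+o(1))\mu$, and $w(Y_i)=o(\mu)$ by (4.2). Hence (4.1) and (4.3) give $\mathbb P(\bar\rho\le(1+\eta)\mu)\to1$ for every fixed $\eta>0$.

By Step 2, $\rho\le\bar\rho$ with probability tending to one. Together with Step 1, this shows that $\rho/\mu\to1$ and $\bar\rho/\rho\to1$ in probability. The stated limit follows.

*Step 4: exactness.* Fix a small $\eta>0$, depending only on $m$. Suppose that the event of Step 2 occurs and that $\bar\rho\le(1+\eta)\rho$. For a maximizer $(\mathbf x,\mathbf y)$ as above, with $\mathbf x$ in mode $i$, put

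$$
\mathbf z=\frac{\mathbf G_i^\top\mathbf x}{\rho\|\mathbf x\|_1^\theta}.
$$

The definitions of $\rho$ and $\bar\rho$ give

$$
\langle\mathbf z,\mathbf y\rangle=\|\mathbf y\|_1^\theta,\qquad \mathbf z_l\le1\ \text{ for all }l,\qquad \langle\mathbf z,\mathbf y'\rangle\le1+\eta\ \text{ for all }\mathbf y'\in Y_i. \tag{4.4}
$$

In particular, $\|\mathbf y\|_1\le(1+\eta)^{2m-1}$.

Let $\mathbf y_k$ be the largest entry of $\mathbf y$, and put $s=\|\mathbf y\|_1-\mathbf y_k$. From $1=\|\mathbf y\|_2^2\le\mathbf y_k\|\mathbf y\|_1$ we get $\mathbf y_k=1-O(\eta)$ and $s=O(\eta)$. Moreover, $1\le\langle\mathbf z,\mathbf y\rangle\le\mathbf z_k\mathbf y_k+s$, so $\mathbf z_k\ge1-s>0$.

If $l\ne k$ and $\mathbf z_l>0$, the unit vector proportional to $\mathbf z_k\mathbf e_k+\mathbf z_l\mathbf e_l$ belongs to $Y_i$. Then (4.4) gives $\mathbf z_k^2+\mathbf z_l^2\le(1+\eta)^2$. Hence $\mathbf z_l\le C\sqrt\eta$ for every $l\ne k$, and

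$$
\|\mathbf y\|_1^\theta=\langle\mathbf z,\mathbf y\rangle\le\mathbf y_k+C\sqrt\eta\,s .
$$

On the other hand, $s\le\mathbf y_k\le1$, and $(1+u)^\theta\ge1+\theta u/2$ for $0\le u\le1$. Therefore

$$
\|\mathbf y\|_1^\theta\ge\mathbf y_k(1+s/\mathbf y_k)^\theta\ge\mathbf y_k+\frac\theta2\,s.
$$

Choosing $\eta$ with $C\sqrt\eta<\theta/2$ forces $s=0$. So $\mathcal U$ is supported on one fiber, and (2.7) gives $\Lambda^*(\mathcal G)\le\Lambda_{\rm fib}(\mathcal G)$. The reverse inequality is in Corollary 2.1. □

Theorem 4.1 gives a selection rule for noise of known standard deviation $\sigma$. By simulating noise and sorting fibers, find $\ell$ with $\mathbb P(\Lambda_{\rm fib}(\mathcal G)\ge\ell)=\alpha$, and choose parameters with product $\sigma^{2m-1}\ell$. For any $K$, pure noise then admits a nonzero optimal solution with probability $\alpha+o(1)$.

The theorem also measures the gain over bounds based on the Frobenius norm. For an $n\times n$ noise matrix, the exact threshold is asymptotic to $\gamma_2\sigma^3n$, where $\gamma_2\approx0.21$. By the equality case of Corollary 2.1, any valid bound that depends on the entries only through $\|\mathbf A\|_F$ is at least $\frac8{27}\|\mathbf A\|_F^3$. Such a bound is too large by a factor of order at least $n^2$.

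## 5. Conclusion

Zero solves the nonnegative $l_1$ sparse decomposition problem exactly when the product of the parameters is at least $\Lambda^*(\mathcal A)$. Below this threshold, the number of components obeys a sharp bound in terms of $\|\mathcal A_+\|_q$, with a corresponding sharp bound for stationary points. All results are unconditional except statement 2 of Theorem 3.2. The hard instances of Section 3 have negative entries, and we have not determined the complexity of computing the threshold for entrywise nonnegative data.
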